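# Correcting Expectation-Propagation to any order, in any dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Expectation Propagation (EP) approximates a posterior through hybrid distributions, each of which treats one site exactly. We prove that the hybrids with at most $k$ exact sites determine the posterior up to an error of order $k+1$. Suppose that the sites are low-dimensional and that their total departure from a Gaussian has size $\delta$ in operator norm. An explicit formula then gives the log-evidence in dimension $d$ with error $d\,\delta^{k+1}$, up to logarithms, and this order is sharp. No sparsity, incoherence or high-order smoothness is needed. For $n$ strongly log-concave sites with a bounded third derivative and a balanced design, a fixed $k$ reaches any prescribed rate $n^{-a}$ for the evidence, the mean and the cumulants, in every dimension $d\le n^{1-c}$. We also obtain a deterministic quasi-polynomial algorithm for well-conditioned log-concave models with non-differentiable sites and no small parameter. The main tool is a dimension-free trace bound for sums of low-dimensional functions.

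## Introduction

Expectation Propagation [1] is a deterministic alternative to Monte Carlo inference. Dehaene and Barthelmé [2] proved that, in one dimension and for strongly log-concave sites with bounded derivatives of orders three to six, it finds the posterior mean to within $O(n^{-2})$. They also found a sum rule: the third moment of the posterior is asymptotically the *sum* of the third moments of the hybrids. The hybrids thus contain more information than the Gaussian that EP returns.

This article asks how far that observation goes. Can a high-dimensional posterior be recovered to any order from hybrids with a few exact sites? Corrections to EP of this kind have been proposed [3, 4, 5], but we know of no bound on their remainder that is useful when the dimension is nearly the sample size. The correction of order $k$ has about $n^k$ terms, and in high dimension its smallness depends on cancellations between them.

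We prove such a bound. Its rate improves indefinitely with $k$ while the smoothness of the sites stays fixed. Section 1 defines the approximation of order $k$, and section 2 gives the bounds. Complete proofs are in the Supplement.

## 1 Background

### 1.1 EP and its hybrids

The target distribution on $\mathbb R^d$ is
$$p(x)=Z^{-1}q_0(x)\prod_{i=1}^n f_i(x),\qquad f_i=e^{-\phi_i},$$
where $q_0$ is a Gaussian function, possibly flat. A function is *$s$-dimensional* if it depends only on the orthogonal projection of $x$ onto some subspace of dimension at most $s$. Each site is $s$-dimensional, with its own subspace. Generalized linear models and Gaussian process classifiers have $s=1$.

Replace each $f_i$ by a Gaussian function $q_i$ of the same projection, in such a way that $q=q_0\prod_i q_i$ is integrable. For $S\subseteq[n]$, define the unnormalized hybrid
$$h_S=q_0\prod_{i\in S}f_i\prod_{i\notin S}q_i .$$
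At a fixed point of EP, every $h_{\{i\}}$ has the same mean and covariance as $q=h_\emptyset$.

### 1.2 The approximation of order $k$

The free energy of a hybrid at a prescribed mean $m$ is
$$F_S(m)=-\inf_\theta\ \log\int e^{\theta\cdot(x-m)}h_S(x)\,dx .$$
Computing it involves an integral and a convex minimization in dimension at most $s|S|$, since the other directions are Gaussian.

The function $F=F_{[n]}$ determines the target. Its minimum is $-\log Z$, its minimizer is the mean $\mu$, and its Legendre transform is $\psi(\theta)=\log Z+\log E_p e^{\theta\cdot x}$. We approximate it by truncated inclusion–exclusion:
$$F^{(k)}=\sum_{|S|\le k}\ \sum_{T\subseteq S}(-1)^{|S\setminus T|}F_T .\tag{1}$$

The last member of this sequence is exact: $F^{(n)}=F$. The first, $F^{(1)}=\sum_iF_{\{i\}}-(n-1)F_\emptyset$, corresponds to EP. With the site approximations of a fixed point, $\mu_{EP}$ is a stationary point of $F^{(1)}$, with value $-\log Z_{EP}$. In one dimension the third derivative there is $-\sum_i m_3^i/v_{EP}^3$, where $m_3^i$ is the third centered moment of hybrid $i$. This is the sum found in [2].

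### 1.3 Comparison with earlier expansions

Formula (1) combines two established ideas. One is to correct EP with clusters of sites [3, 4, 5]. The other is to expand at a fixed mean, as in the work of Plefka [6] and of Opper and Winther [7]. Our contribution is the control of the remainder.

Katsevich and Katsevich [8] give Laplace expansions of any order in dimensions close to the sample size. Those expansions use derivatives of correspondingly high order. Deterministic algorithms with arbitrary accuracy are known under sparsity conditions [9, 10], and for certain dense problems with couplings of size $O(1/n)$ [11]. Our condition bounds only an operator norm, and the directions of the sites can otherwise be arbitrary.

The proof uses Wetterich's flow equation [12], in the spirit of the treatment of Mayer series by Brydges and Kennedy [13]. The passage from a uniform bound to a derivative bound through a polynomial inequality is borrowed from the polynomial method (see [14]). Section 2.4 also uses independent blocks of moment-matching noise, an idea from cubature on Wiener space [15] and from pseudorandomness [16, 17].

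### 1.4 Notation

$G$ is a standard Gaussian vector, and $P_rg(x)=E\,g(x+\sqrt r\,G)$. We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator, Hilbert–Schmidt and trace norms, and $\partial_u$ for the derivative along a unit vector $u$. The letters $C,c$ denote positive absolute constants.

Unless stated otherwise, we use coordinates in which $q$ has identity covariance. We set
$$w_i=-\log(f_i/q_i),\qquad W_S=\sum_{i\in S}w_i,\qquad \Gamma_S=F_S-F_\emptyset,$$
and $U_S(y)=-\log E\,e^{-W_S(y+G)}$. Completing the square gives
$$\Gamma_S(m)=-\inf_\theta\log E\,e^{\theta\cdot G-W_S(m+G)}=\sup_y\Big\{U_S(y)-\tfrac12|y-m|^2\Big\}.\tag{2}$$

## 2 Results

We assume that the $w_i$ are continuous, $s$-dimensional and of at most quadratic growth, and that for some $\delta\in(0,1]$,
$$\|\nabla^2P_rW_S(x)\|\le\frac{\delta}{\sqrt r}\qquad\text{for all }S,\ x,\ \text{and }0<r\le1.\tag{3}$$

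This holds if $\|\nabla^2W_S\|\le\delta$ for all $S$, but it also allows kinks. Suppose that $w_i$ is a function of $b_i\cdot x$ with $|b_i|=1$, and that this function either is $\eta_i$-Lipschitz or has an $\eta_i$-Lipschitz derivative. Then (3) holds with $\delta=\|\sum_i\eta_ib_ib_i^T\|$. Log-concavity is not required.

### 2.1 Sums of low-dimensional functions have small traces

For a general function with $|g|\le1$, the Laplacian of $P_1g$ can be of order $\sqrt d$. The indicator of the ball of radius $\sqrt d$ is an example. Losing this factor at each order would ruin the expansion. The factorization on which EP relies prevents the loss.

**Lemma 1.** *Let $g=\sum_\alpha g_\alpha$ be a finite sum of measurable $D$-dimensional functions, with $D\ge1$. Suppose that $\sum_\alpha\sup|g_\alpha|\le B$ and $\sup|g|\le M$. Then*
$$\|\nabla^2P_rg\|_1\le16\,\big\lceil D+\log_2^+(B/M)\big\rceil\,\frac Mr .$$

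The term-by-term bound $B$ enters only through its logarithm. Whatever cancellation occurs in $g$ therefore also occurs in every trace of $\nabla^2P_rg$.

### 2.2 Computing bounds on the approximation of order $k$

We outline the argument before stating the result. Replace $G$ by $\sqrt r\,G$ in the first expression in (2). The resulting function $\Gamma(r,m)$ satisfies the flow equation
$$\partial_r\Gamma=\tfrac12\operatorname{tr}\big[H(I+rH)^{-1}\big],\qquad H=\nabla^2\Gamma,\qquad\Gamma(0,\cdot)=W_S.\tag{4}$$
Because the mean is fixed, the gradient of $\Gamma$, which can be very large, does not appear.

Now expand $\Gamma$ in powers of $W_S$. The term of order $j$ solves a heat equation whose source consists of traces of products of earlier Hessians. To bound two derivatives of such a trace, we need $\|H\|$, $\|\partial_uH\|_2$ and $\|\partial_u^2H\|_1$.

The heat flow controls the first two norms for any function with a bounded Hessian. Lemma 1 controls the third, because the term of order $j$ is a sum of at most $n^j$ functions of dimension $js$. The estimates close with only logarithmic losses, and we obtain the following.

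**Theorem 1 (error of order $k$).** *Assume (3). Let $k\ge1$ and $L=\log(3nd/\delta)$. If $Cs\delta(kL)^6\le1$, then*
$$\sup_m\big|F(m)-F^{(k)}(m)\big|\le d\,\big(Cs\delta\,(kL)^6\big)^{k+1}.\tag{5}$$
*The same bound holds for $|\log Z+\inf_mF^{(k)}(m)|$, and for the uniform distance between $\psi$ and the Legendre transform of $F^{(k)}$.*

The order $d\,\delta^{k+1}$ cannot be improved under (3). Give each coordinate $x_j$ its own $k+1$ sites, each with $w_i=\delta x_j^2/(2k+2)$. The error is then $d$ times the $(k+1)$-th finite difference of $t\mapsto\frac12\log(1+\delta t/(k+1))$ at $0$. Its absolute value is at least $d(c\delta)^{k+1}$.

### 2.3 Slowly changing sites

In regression, a site is close to its Gaussian approximation only near the mean. This is enough. Write $f_i(x)=e^{-\phi_i(a_i\cdot x)}$, let $q_0$ have precision $Q\succeq0$, and let $q_i$ have precision $\beta_ia_ia_i^T$ with $\beta_i\ge0$. Let $\sigma_i^2$ be the variance of $a_i\cdot x$ under $q$.

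**Theorem 2.** *Let the $\phi_i$ be convex and $C^3$, with $|\phi_i'''|\le R\phi_i''$. Fix $m$, and suppose that $\tau\in(0,1]$ satisfies*
$$R\sigma_i\le\tau,\qquad|\phi_i''(a_i\cdot m)-\beta_i|\le\tau\beta_i\qquad\text{for all }i.\tag{6}$$
*Let $k\ge1$ and $L=\log(3nd/\tau)$. If $C\tau(kL)^7\le1$, then*
$$|F(m)-F^{(k)}(m)|\le\varepsilon_k:=d\,\big(C\tau(kL)^7\big)^{k+1}.$$

Logistic and Poisson regression have $R=1$. At a fixed point of EP where $R\max_i\sigma_i$ is small, (6) holds at $m=\mu_{EP}$ with $\tau=CR\max_i\sigma_i$ (Supplement C). The small parameter can thus be read from the output of EP.

Under the hypotheses of [2], even without their bounds on the fourth to sixth derivatives, the estimate holds at every $m$.

**Corollary.** *Suppose that $\phi_i''\ge\beta_m>0$, that $|\phi_i'''|\le K_3$, and that $A=Q+\beta_m\sum_ia_ia_i^T$ is invertible. Put*
$$\tau=\frac{K_3}{\beta_m}\max_i\,(a_i^TA^{-1}a_i)^{1/2},$$
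*and evaluate $F^{(k)}(m)$ with $\beta_i=\phi_i''(a_i\cdot m)$. Assume the smallness condition of Theorem 2 and $\varepsilon_k\le\frac12$. Then:*

1. *The Legendre transform $\psi_k$ of $F^{(k)}$ satisfies $\sup|\psi_k-\psi|\le\varepsilon_k$. In particular, $\psi_k(0)$ is within $\varepsilon_k$ of $\log Z$.*
2. *Any $\hat m$ that minimizes $F^{(k)}$ to within $\varepsilon_k$ satisfies $(\hat m-\mu)^TA(\hat m-\mu)\le6\varepsilon_k$.*
3. *Let $v^TA^{-1}v\le1$ and $j\le N=\lceil\log_2(1/\varepsilon_k)\rceil$. Then $\psi_k$ determines the $j$-th cumulant of $v\cdot x$ to within $4\varepsilon_k(2N^2)^j$.*

Call the design *balanced* if $\max_ia_i^TA^{-1}a_i=O(d/n)$. For fixed $k$, $\beta_m$ and $K_3$, we then have, up to logarithms,
$$\varepsilon_k=O\big(d\,(d/n)^{(k+1)/2}\big).$$
When $d\le n^{1-c}$, a fixed $k$ therefore gives any prescribed algebraic rate. One evaluation of $F^{(k)}$ uses $O(n^k)$ hybrids of dimension at most $k$.

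The bounds also cover prediction. A predictive probability is a ratio of two evidences, so its logarithm is obtained with the same order of error whenever the new site satisfies the hypotheses.

### 2.4 Removing the small parameter

A model with a large constant in (3) has a small one on a shorter length scale. Theorem 1 lets us integrate out that scale, including all the kinks. For log-concave sites, the remaining integral can also be computed deterministically.

**Theorem 3.** *Let $q_0$ be the standard Gaussian density. Let the $\phi_i$ be nonnegative, convex, $s$-dimensional and of at most quadratic growth. Suppose that $W=\sum_i\phi_i$ satisfies $W(0)\le M$ and $\|\nabla^2P_rW\|\le\kappa/\sqrt r$ for $0<r\le1$, where $\kappa,M\ge1$. For $0<\varepsilon\le\frac12$, a deterministic algorithm computes $\log Z$, the mean and the covariance to within $\varepsilon$, using*
$$\exp\Big(\operatorname{poly}\big(\kappa,s,\log(ndM/\varepsilon)\big)\Big)$$
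*real-number operations and evaluations of hybrid free energies with $O(\log(nd\kappa M/\varepsilon))$ exact sites.*

For 1-Lipschitz losses and unit covariates $a_i$, one can take $\kappa=\|\sum_ia_ia_i^T\|$. This stays bounded for well-conditioned designs with $n$ proportional to $d$. The theorem then gives a quasi-polynomial algorithm for Bayesian quantile regression, least absolute deviations and support vector machines.

These bounds have limits. The logarithmic factors are not optimized, and Theorem 3 is not a practical method. Theorem 1 allows arbitrary site approximations and does not exploit moment matching, so at $k=1$ it does not recover the exponent of [2]. Hard constraints do not satisfy (3).

## 3 Conclusion

EP is the first member of a sequence of approximations built from low-dimensional hybrids. We have shown that each additional exact site gains one power of the small parameter, up to logarithms, while the dimension costs a single factor $d$. Higher orders require no additional smoothness. Two questions remain open: whether a similar expansion holds for hard constraints, and whether the cost in Theorem 3 can be made polynomial.

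---

# Supplementary information

## A Dimension-free bounds on derivatives

We use three classical inequalities for a polynomial $\pi$ of degree at most $N$ with $|\pi|\le1$ on $[-1,1]$.

- *Bernstein:* $|\pi'(0)|\le N$.
- *Markov:* $|\pi'|\le N^2$ on $[-1,1]$.
- *Bernstein's ellipse bound:* $|\pi(z)|\le(3+2\sqrt2)^N\le6^N$ when $|z-1|+|z+1|\le6$.

We also use standard facts about a density $e^{-V}$. If $V-a|x|^2/2$ is convex, then $\operatorname{Var}g\le a^{-1}E|\nabla g|^2$ [19]. In that case a unit linear form deviates from its mean by more than $t$ with probability at most $2e^{-at^2/2}$. If also $\nabla^2V\preceq bI$, the covariance is at least $b^{-1}I$ (Cramér–Rao).

### A.1 Proof of Lemma 1

Fix $x$ and a symmetric matrix $T$ with $\|T\|\le1$. For $-1<z<1$, put
$$\chi(z)=E\,g\big(x+\sqrt r\,(I+zT)^{1/2}G\big).$$
Then $|\chi|\le M$. Differentiating the Gaussian density gives $\chi'(0)=\frac r2\operatorname{tr}(T\nabla^2P_rg(x))$.

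The contribution of $g_\alpha$ is an integral in dimension at most $D$. Its Gaussian density has covariance $r(I+zT_\alpha)$, where $T_\alpha$ is the compression of $T$ to the subspace of $g_\alpha$. This integral is holomorphic in $|z|<1$.

For $|z|\le\frac12$, each eigenvalue $t$ of $T_\alpha$ contributes a factor
$$\big(|1+zt|/\operatorname{Re}(1+zt)\big)^{1/2}\le2$$
to the $L^1$ norm of the complex density. Hence $|\chi|\le2^DB$ on that disc.

Let $\pi$ be the Taylor polynomial of $\chi$ of degree $N=\lceil D+\log_2^+(B/M)\rceil$. On $[-\frac14,\frac14]$, Cauchy's estimates give $|\chi-\pi|\le2^{D-N}B\le M$, and so $|\pi|\le2M$. By Bernstein's inequality, $|\chi'(0)|=|\pi'(0)|\le8NM$. Taking the supremum over $T$ proves the lemma. $\square$

We will also need a companion bound that requires no structure. If $\|\nabla^2g\|\le M$, then
$$\|\nabla^2P_rg\|\le M,\qquad\|\partial_u\nabla^2P_rg\|_2\le M/\sqrt r.\tag{7}$$
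For the second inequality, write $\partial_u\nabla^2P_rg=r^{-1/2}E[\nabla^2g(x+\sqrt rG)\,u\,G^T]$ and apply Bessel's inequality to each row.

### A.2 A recursion

Write $\sum^*_j$ for the sum over all $l\ge2$ and all ordered tuples of positive integers with $j_1+\dots+j_l=j$.

**Lemma 2.** *If $c_j\ge0$ for all $j$, and $c_j\le\sum_j^*c_{j_1}\cdots c_{j_l}$ for $j\ge2$, then $c_j\le(8c_1)^j$.*

*Proof.* The case $c_1=0$ is trivial. Otherwise let $S_N=\sum_{j\le N}c_j(8c_1)^{-j}$. If $S_{N-1}\le\frac14$, then
$$S_N\le\tfrac18+\sum_{l\ge2}4^{-l}\le\tfrac14.$$
The claim follows by induction. $\square$

### A.3 Derivatives of a tilted mean

For a vector-valued map, $\|\nabla^j\cdot\|$ denotes the operator norm from tensors of order $j$, with the Hilbert–Schmidt norm, to Euclidean vectors. The following argument with Appell polynomials is known; see [18].

**Lemma 3.** *Let $V-|x|^2/2$ be convex, and let $m(y)$ be the mean of the density proportional to $e^{y\cdot x-V(x)}$. Then $\|\nabla^jm(y)\|\le j!$ for $j\ge1$.*

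*Proof.* Let $X$ have this density, and define symmetric tensors $A_j$ by
$$\frac{e^{\zeta\cdot x}}{Ee^{\zeta\cdot X}}=\sum_j\frac{\langle A_j(x),\zeta^{\otimes j}\rangle}{j!}.$$
We have $A_0=1$ and $EA_j(X)=0$ for $j\ge1$. For a symmetric tensor $\Theta$ with slices $\Theta_a$,
$$\partial_{x_a}\langle A_j,\Theta\rangle=j\langle A_{j-1},\Theta_a\rangle.$$
The variance inequality and induction give $E\langle A_j,\Theta\rangle^2\le j!^2\|\Theta\|_2^2$. Finally,
$$u\cdot\nabla^jm[\Theta]=\operatorname{Cov}\big(u\cdot X,\langle A_j(X),\Theta\rangle\big),$$
and $\operatorname{Var}(u\cdot X)\le1$. Cauchy–Schwarz concludes. $\square$

## B Quality of the approximation of order $k$

We first approximate each $\Gamma_S$ by a polynomial in the indicator vector of $S$. We then apply (1) to that polynomial.

**Proposition.** *Assume (3). Let $J\ge2$ be an integer with $n,d,1/\delta\le e^J$, and suppose that $\lambda=CsJ^6\delta\le1/24$. There are functions $\Gamma_{\mathbf i}$, indexed by tuples $\mathbf i\in[n]^j$ with $j\le J$, with the following properties. For every $S$, the sums $\Gamma_{j,S}=\sum_{\mathbf i\in S^j}\Gamma_{\mathbf i}$ satisfy, uniformly on $\mathbb R^d$,*
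$$\|\nabla^2\Gamma_{j,S}\|\le\lambda^j,\qquad|\Gamma_{j,S}|\le d\lambda^j\ \ (j\ge2),\qquad\Big|\Gamma_S-\sum_{j\le J}\Gamma_{j,S}\Big|\le2de^{-J}.$$

The proof occupies B.1–B.4.

### B.1 Constructing the series

Let $r_0=e^{-2J}$. Since $\partial_rP_r=\frac12\Delta P_r$, condition (3) gives
$$|P_rW_S-W_S|\le d\delta\sqrt r\qquad(r\le1).\tag{8}$$
By (2), replacing $W_S$ by $P_{r_0}W_S$ changes $\Gamma_S$ by at most $de^{-J}$. The replacement preserves (3).

For $0\le r\le1$ and a tuple of length one, define $\Gamma_{(i)}(r)=P_{r+r_0}w_i$. For longer tuples, define recursively
$$R_{\mathbf i}(r)=\frac12\sum_{l\ge2}(-r)^{l-1}\sum_{\mathbf i=(\mathbf i_1,\dots,\mathbf i_l)}\operatorname{tr}\big(\nabla^2\Gamma_{\mathbf i_1}\cdots\nabla^2\Gamma_{\mathbf i_l}\big),$$
$$\Gamma_{\mathbf i}(r)=\int_0^rP_{r-t}R_{\mathbf i}(t)\,dt.$$
The inner sum runs over the ways of cutting $\mathbf i$ into $l$ consecutive nonempty blocks. For a tuple of length $j$, both functions are smooth and $js$-dimensional. The functions in the Proposition are the $\Gamma_{\mathbf i}(1)$.

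Fix $S$. Write $\Gamma_j,R_j$ for the sums over $S^j$, and put $H_j=\nabla^2\Gamma_j$. For $j\ge2$,
$$\partial_r\Gamma_j=\tfrac12\Delta\Gamma_j+R_j,\qquad R_j=\tfrac12{\sum_j}^*(-r)^{l-1}\operatorname{tr}(H_{j_1}\cdots H_{j_l}).\tag{9}$$

### B.2 A rough bound on each term

There is $B_0=e^{O(J^2)}$ with the following property. For a tuple of length $j\le J$, all mixed directional derivatives of $\Gamma_{\mathbf i}$ and $R_{\mathbf i}$ of orders $2,\dots,2(J-j)+4$ are bounded by $B_0^{2j-1}$.

For $j=1$ and a derivative of order $a$, split $P_{r_0}$ into $a$ equal factors. Use (3) once, and then use $|\partial_uP_tg|\le t^{-1/2}\sup|g|$. This gives the bound $(a/r_0)^{a/2}=e^{O(J^2)}$.

For $j\ge2$, Leibniz's rule produces at most $2^JJ^{2J+2}$ traces. Each is at most $d$ times a product of operator norms. Every block has length at most $j-1$, so the induction covers the two extra derivatives. Taking $B_0\ge d\,2^JJ^{2J+2}$, we obtain $B_0\cdot B_0^{2j-2}$ as a bound for the derivatives of $R_{\mathbf i}$. The heat integral preserves this bound.

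Put $B=n^JB_0^{2J}=e^{O(J^3)}$. For derivatives of orders two, three and four, $B$ bounds the sum of the suprema over all tuples of a given length.

Now apply Lemma 1 to $\partial_u^2g$, where $g$ is any of the functions $R_j(t)$ or $\Gamma_1(t)$. We get a number $\Lambda_1=O(sJ^3)$, with $\Lambda_1\ge1$, such that
$$\sup\|\nabla^2g\|\le M\ \text{ and }\ M\ge e^{-J^2}\quad\Longrightarrow\quad\|\partial_u^2\nabla^2P_rg\|_1\le\Lambda_1M/r.\tag{10}$$

### B.3 A dimension-free bound on the sums

For a function $g$ on $\mathbb R^d$, define
$$[g]_r=\sup_{x,u}\ \sqrt r\,\Big(\|\nabla^2g\|+\sqrt r\,\|\partial_u\nabla^2g\|_2+\frac r{\Lambda_1}\|\partial_u^2\nabla^2g\|_1\Big).$$
In the setting of (10), inequalities (7) and (10) give
$$[P_tg]_r\le\sqrt r\,M\Big(1+\sqrt{r/t}+r/t\Big).\tag{11}$$

Set $\Lambda=6+6\Lambda_1\log(dBe^{J^2})=O(sJ^6)$, and define
$$c_1=7\delta,\qquad M_j={\sum_j}^*c_{j_1}\cdots c_{j_l},\qquad c_j=\Lambda M_j\quad(j\ge2).$$
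Lemma 2 applies to the sequence $\Lambda c_j$. With a suitable constant in $\lambda$, it gives
$$M_j\le c_j\le(56\Lambda\delta)^j\le\lambda^j.$$
We also have $M_j\ge\delta^j\ge e^{-J^2}$ for $j\le J$.

We claim that $[\Gamma_j(r)]_r\le c_j$ for $0<r\le1$ and $j\le J$.

For $j=1$, write $\Gamma_1(r)=P_{r/2}\Gamma_1(r/2)$ and apply (11) with $M=\delta\sqrt{2/r}$. This gives $(2+3\sqrt2)\delta\le c_1$.

For $j\ge2$, apply $\partial_u^2$ to a trace in (9). If both derivatives fall on one factor, use the trace norm for that factor. If they fall on two factors, use the Hilbert–Schmidt norm for both. Use the operator norm for all the others. By induction,
$$\big|\partial_u^2\operatorname{tr}(H_{j_1}\cdots H_{j_l})\big|\le2\Lambda_1r^{-l/2-1}c_{j_1}\cdots c_{j_l}.$$
Without derivatives, the trace is at most $d\,r^{-l/2}c_{j_1}\cdots c_{j_l}$ in absolute value. Since $l\ge2$ and $r\le1$,
$$\|\nabla^2R_j(r)\|\le\Lambda_1M_j/r,\qquad|R_j(r)|\le dM_j.\tag{12}$$

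Combining (11) and (12) with the rough bound gives
$$[P_{r-t}R_j(t)]_r\le\min\Big\{3dB,\ \ 3\Lambda_1M_j\Big(\frac1t+\frac1{r-t}\Big)\Big\}.$$
Integrate over $t\in[0,r]$. Use the first bound within distance $M_j/(dB)$ of either endpoint, and the second elsewhere. We obtain
$$[\Gamma_j(r)]_r\le6M_j+6\Lambda_1M_j\log(dB/M_j)\le c_j.$$
This proves the claim. Together with (12), it gives the first two inequalities of the Proposition.

### B.4 The series approximates the free energy

Let $\hat\Gamma=\sum_{j\le J}\Gamma_j$ and $\hat H=\nabla^2\hat\Gamma$. We have $\|r\hat H\|\le\sum_j\lambda^j<\frac12$, so $(I+r\hat H)^{-1}$ can be expanded in a geometric series. By (9), all terms of total order at most $J$ cancel in
$$e:=\partial_r\hat\Gamma-\tfrac12\operatorname{tr}\big[\hat H(I+r\hat H)^{-1}\big].$$
Therefore $|e|\le d\sum_{j>J}M_j\le d\exp(-J)$.

Define
$$\hat U(r,y)=\min_m\Big\{\hat\Gamma(r,m)+\frac{|y-m|^2}{2r}\Big\}.$$
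The objective is strongly convex. At its minimizer, $\nabla\hat U=(y-m)/r=\nabla\hat\Gamma$ and $\nabla^2\hat U=\hat H(I+r\hat H)^{-1}$. It follows that
$$\partial_r\hat U=\tfrac12\Delta\hat U-\tfrac12|\nabla\hat U|^2+e,$$
where $e$ is evaluated at the minimizer. As $r\to0$, $\hat U$ tends locally uniformly to $P_{r_0}W_S$.

Thus $v=\exp(-\hat U)$ solves $\partial_rv=\frac12\Delta v-ev$, a heat equation with a bounded potential. By (8) and (12), $\hat\Gamma$ differs from $P_1W_S$ by a bounded function, and $\|\nabla^2P_1W_S\|\le\delta\le\frac18$. Hence $v(r,y)$ is at most a constant times $\exp(|y|^2/4)$, uniformly in $r$. This justifies the Feynman–Kac formula, which yields
$$\big|\hat U(1,y)+\log E\exp\big(-P_{r_0}W_S(y+G)\big)\big|\le\sup|e|.$$

Since $\hat\Gamma(1,m)+|m|^2/2$ is convex, Legendre duality gives
$$\hat\Gamma(1,m)=\sup_y\big\{\hat U(1,y)-\tfrac12|y-m|^2\big\}.$$
Compare this with (2), and add the smoothing error from B.1. This proves the Proposition. $\square$

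### B.5 Proof of Theorem 1

Take $J=\lceil(k+1)L\rceil\le3kL$. The Proposition applies. Formula (1) reproduces a function that does not depend on $S$, so we may replace $F_S$ by $\Gamma_S$.

For any set function $S\mapsto g_S$, let $\pi_g(t)=E\,g_S$, where each site belongs to $S$ independently with probability $t$. Möbius inversion gives
$$\pi_g(t)=\sum_St^{|S|}\sum_{T\subseteq S}(-1)^{|S\setminus T|}g_T .$$
The error of (1) applied to $g$ is therefore the sum of the coefficients of $\pi_g$ of degree greater than $k$.

For $g_S=\Gamma_{j,S}(m)$, the polynomial $\pi_g$ has degree at most $j$. There is no error if $j\le k$. If $j>k$, then $|\pi_g|\le d\lambda^j$ on $[0,1]$. The ellipse bound gives $|\pi_g|\le d(6\lambda)^j$ on the unit circle, which bounds every coefficient. The error is then at most $jd(6\lambda)^j\le d(12\lambda)^j$.

For the remainder in the Proposition, note that the absolute values of the coefficients in (1) sum to at most $(3n)^k$. Altogether,
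$$|F-F^{(k)}|\le d\sum_{j>k}(12\lambda)^j+4d(3n)^ke^{-J}\le2d(12\lambda)^{k+1}+4d\,\delta^{k+1}.$$
This gives (5). The Legendre transform does not increase uniform distances, which proves the other statements. $\square$

## C Slowly changing sites

### C.1 Proof of Theorem 2

We modify the sites far from $m$ so that (3) holds, and then show that the modification has a negligible effect.

Translate $m$ to $0$ and use coordinates in which $q$ has identity covariance. Then $a_i=\sigma_ib_i$ with $|b_i|=1$, and $\sum_i\beta_ia_ia_i^T\preceq I$. For a large absolute constant $C_2$, put
$$\ell=C_2\sqrt{kL},\qquad\delta=4\tau\ell\le\tfrac12,\qquad\eta=2ne^{-\ell^2/16},$$
and let $\mathcal C=\{x:\max_i|b_i\cdot x|\le\ell\}$.

The inequality $|\phi_i'''|\le R\phi_i''$ and (6) give $|\phi_i''(y)-\beta_i|\le\delta\beta_i$ for $|y|\le\ell\sigma_i$. Outside this interval, continue $\phi_i$ by its quadratic Taylor polynomials at the endpoints. Mark the modified objects with a tilde. Then $\|\nabla^2\tilde W_S\|\le\delta$ for every $S$, so Theorem 1 applies to them.

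It remains to prove that
$$|\Gamma_S(0)-\tilde\Gamma_S(0)|\le C\sqrt\eta\qquad\text{for all }S.\tag{13}$$
Indeed, (13) changes $F-F^{(k)}$ by at most $2C(3n)^k\sqrt\eta$, which is at most $\tau^{k+1}$ when $C_2$ is large.

Fix $S$. Let $g(\theta)=\log Ee^{\theta\cdot G-W_S(G)}$, define $\tilde g$ in the same way, and let $\tilde\theta$ minimize $\tilde g$. We have $\frac12I\preceq\nabla^2\tilde g\preceq2I$.

*Lower bound on $g$.* If $|\theta-\tilde\theta|\le1$, the modified tilted measure has a mean of norm at most 2. By concentration, it gives $\mathcal C$ probability at least $1-\eta$. The original and modified integrands agree on $\mathcal C$, so
$$g(\theta)\ge\tilde g(\theta)-2\eta\ge\tilde g(\tilde\theta)+\tfrac14|\theta-\tilde\theta|^2-2\eta.\tag{14}$$

*Upper bound on $g(\tilde\theta)$.* Put
$$I(t)=e^{-\tilde g(\tilde\theta)}\,E\big[e^{\tilde\theta\cdot G-W_S(G)}\,1_{G\in t\mathcal C}\big].$$
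The potential $|x|^2/2+W_S$ is convex, and it is strongly convex on each $t\mathcal C$. Thus $I$ is finite and continuous, and it is log-concave by Prékopa's theorem. Concentration gives $1-\eta\le I(\frac12)\le I(1)\le1$. Log-concavity then gives $I(t)\le(1-\eta)^{-2t}$ for $t\ge1$.

Borell's lemma [20] states that if $\nu$ is a log-concave probability, $\mathcal C$ is symmetric and convex, and $\nu(\mathcal C)\ge\frac34$, then $\nu(t\mathcal C)\ge1-3^{-t/2}$ for $t\ge1$.

Suppose that $T\ge1$ and $I(T)\le\frac43(1-\eta)$. Apply the lemma to the normalized restriction of the original tilted measure to $T\mathcal C$, with $t=\eta^{-1/2}$. We get
$$I(T)\le\frac{I(t)}{1-3^{-t/2}}\le1+C\sqrt\eta.$$
By continuity, $I$ never reaches $\frac43(1-\eta)$. Letting $T\to\infty$ gives $g(\tilde\theta)\le\tilde g(\tilde\theta)+C\sqrt\eta$.

By (14), the convex function $g$ exceeds $g(\tilde\theta)$ on the unit sphere around $\tilde\theta$. Its infimum is therefore its infimum over the unit ball. The two bounds now give (13). $\square$

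### C.2 Fixed points of EP satisfy (6)

Under the $i$-th hybrid, write $a_i\cdot x=y_0+X$ with $y_0=a_i\cdot\mu_{EP}$. Then $EX=0$ and $EX^2=\sigma_i^2$. The cavity precision is $\sigma_i^{-2}-\beta_i$, so integration by parts, as in [2], gives
$$\beta_i\sigma_i^2=E\big[X(\phi_i'(y_0+X)-\phi_i'(y_0))\big].$$
In particular, all $\beta_i$ are nonnegative and the hybrids are log-concave.

The right side differs from $\phi_i''(y_0)\sigma_i^2$ by at most $R\phi_i''(y_0)E|X|^3e^{R|X|}$. A log-concave variable has exponential tails on the scale of its standard deviation. The last expectation is therefore at most $C\sigma_i^3$ when $R\sigma_i\le c$. This proves (6) with $\tau=CR\max_i\sigma_i$.

### C.3 Proof of the Corollary

At every $m$, the precision of $q$ is at least $A$. Theorem 2 therefore applies everywhere with $R=K_3/\beta_m$, which proves the first statement.

Brascamp–Lieb gives $\nabla^2\psi\preceq A^{-1}$, and hence
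$$F(\hat m)-F(\mu)\ge\tfrac12(\hat m-\mu)^TA(\hat m-\mu).$$
The left side is at most $3\varepsilon_k$, which proves the second statement.

For the third, apply Lemma 3 in coordinates where $A=I$. The Taylor polynomial of degree $N$ of $t\mapsto\psi(tv)$ has error at most $2^{-N}\le\varepsilon_k$ on $[-\frac12,\frac12]$. So some polynomial of degree $N$ lies within $2\varepsilon_k$ of $\psi_k(tv)$ on this interval. Any such polynomial is within $4\varepsilon_k$ of the Taylor polynomial. By Markov's inequality, its $j$-th derivative at $0$ is within $4\varepsilon_k(2N^2)^j$ of the cumulant. $\square$

## D Removing the small parameter

We integrate out a short length scale with Theorem 1 and run a Langevin chain on what remains. We then show that the noise of this chain can be drawn from a small finite set, which we enumerate.

Put $N=2nd\kappa M/\varepsilon$. In this section, "poly" means a polynomial in $\kappa$, $s$ and $\log N$. Let $\varepsilon_1=N^{-C_1}$ and $\varepsilon_2=\sqrt{d\varepsilon_1}$, where the absolute constant $C_1$ is chosen last.

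### D.1 The short scale

Take $k=\lceil\log_2(2d/\varepsilon_1)\rceil$. Choose $\delta=1/\mathrm{poly}\le\frac12$ so that the base of the power in (5) is at most $\frac12$. Let $\rho=\delta/\kappa$ and $w_i(x)=\phi_i(\rho x)$.

The sites are convex, so every partial sum satisfies (3). The errors in Theorem 1 and in the Proposition are then at most $\varepsilon_1$. With $U=U_{[n]}$ and $\Gamma=\Gamma_{[n]}$,
$$Z=E\,e^{-U(Y)},\qquad Y\sim\mathcal N(0,\gamma^{-1}I),\qquad\gamma^{-1}=\rho^{-2}-1\ge1.$$

Let $m_S(y)$ be the mean of the density proportional to $e^{-W_S(x)-|x-y|^2/2}$, and write $m=m_{[n]}$. Then $\nabla U_S(y)=y-m_S(y)$. By Lemma 3,
$$0\preceq\nabla^2U_S\preceq I,\qquad|\partial_u^3U_S|\le2.$$
Also $U\ge0$ and $U(0)\le M+d$ by (8). Hence $|\nabla U(0)|^2\le2(M+d)$.

By the Proposition and Legendre duality, $U_S$ is uniformly within $\varepsilon_1$ of a function whose Hessian is at most $\frac1{20}I$. A second difference with step $\frac1{10}$ gives
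$$\partial_u^2U_S\le\tfrac1{20}+400\varepsilon_1+\tfrac1{15}\le\tfrac12.$$
Thus $\frac12I\preceq\nabla m_S\preceq I$, and $m_S$ is a bijection with
$$m_S^{-1}(x)=x+\nabla\Gamma_S(x),\qquad0\preceq\nabla^2\Gamma_S\preceq I.\tag{15}$$

By Lemma 3, $m_S$ extends holomorphically around each real point. On a complex ball of absolute radius, its Jacobian varies by at most $\frac14$. The contraction principle gives a holomorphic inverse on a ball of absolute radius. Cauchy's estimates then give an absolute constant $C_3$ such that
$$|\partial_u^j\Gamma_S|\le j!\,C_3^j\qquad(j\ge2).\tag{16}$$

Apply Theorem 1, and approximate $\nabla\Gamma$ by finite differences with step $\sqrt{\varepsilon_1}$. We obtain the following.

**(A)** The map $(\Gamma,\nabla\Gamma)$ is uniformly within $C\varepsilon_2$ of an explicit map. Each coordinate of that map is a linear combination of translates of the $\Gamma_S$ with $|S|\le k$, with absolute coefficients summing to at most $B_1=e^{O(\log^2N)}$.

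In particular, we can compute $m(y)$ and $U(y)$ to within $C\varepsilon_2$. They are the minimizer and the minimum of $\Gamma(x)+|x-y|^2/2$. This function has Hessian between $I$ and $2I$, so gradient descent with the approximation (A) suffices.

### D.2 The Langevin chain

For $0\le\alpha\le1$, let $p_\alpha\propto\exp(-\gamma|y|^2/2-\alpha U(y))$. Then
$$-\log Z=\int_0^1E_{p_\alpha}U\,d\alpha.$$
The integrand is nonincreasing and lies in $[0,N^{O(1)}]$. A Riemann sum with $N^{O(1)}$ nodes therefore reduces the problem to computing $E_{p_\alpha}U$ to within $\varepsilon/2$.

Start from $Y_0=0$ and iterate
$$Y_{t+1}=\Psi(Y_t)+\sqrt{2h}\,z_t,\qquad\Psi(y)=y-h\gamma y-h\alpha\,(y-m(y)).\tag{17}$$
For $h\le\frac12$, the map $\Psi$ is $(1-h\gamma)$-Lipschitz. The potential of $p_\alpha$ has Hessian between $\gamma I$ and $2I$. With independent standard Gaussian noise, Theorem 1 of [21] bounds the 2-Wasserstein distance from the law of $Y_T$ to $p_\alpha$ by
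$$(1-h\gamma)^T\big(E_{p_\alpha}|y|^2\big)^{1/2}+3.3\,\gamma^{-1}\sqrt{hd}.$$

We also have
$$|U(y)-U(y')|\le|y-y'|\,\big(|\nabla U(0)|+|y|+|y'|\big).\tag{18}$$
So we can choose $T,1/h\le N^{O(1)}$ with $Th\le\mathrm{poly}$ and $|EU(Y_T)-E_{p_\alpha}U|\le\varepsilon/4$.

### D.3 Replacing the noise in one window

Cut the chain into windows of $\ell$ steps. Fix the noise outside one window, and let $z\in\mathbb R^{\ell d}$ be the noise inside it. Put $X_t=m(Y_t)$.

*Derivative bounds.* Let $c_j=\sup_{t,z}\|\nabla_z^jY_t\|/j!$. Contraction and Cauchy–Schwarz give $c_1\le\sqrt{2h\ell}$.

For $j\ge2$, differentiate (17) with Faà di Bruno's formula. Use Lemma 3, and the fact that the norm of a tensor product of operators is the product of their norms. Summing the geometric series in $t$ gives
$$c_j\le\gamma^{-1}{\sum_j}^*c_{j_1}\cdots c_{j_l}.$$
Lemma 2, applied to $c_j/\gamma$, gives $c_j\le(8c_1/\gamma)^j$. Composing with $m$ costs at most a factor $2^j$. Hence
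$$\|\nabla^jY_t\|,\ \|\nabla^jX_t\|\le j!\,\omega^j,\qquad\omega=16\sqrt{2h\ell}/\gamma.\tag{19}$$

*Polynomial approximations.* Choose $D=O(\log^2N)$ with $dB_12^{-D}\le\varepsilon_2$. Choose the window length $h\ell=1/\mathrm{poly}$, decreasing $h$ if needed, so that $\omega\le c/(D\sqrt{ks})$. Let $\nu$ be any law whose moments up to degree $2D^2$ are those of the standard Gaussian. Write $\approx$ for an $L^2$ distance of at most $C\varepsilon_2$.

The Hermite components $g_j$ of a smooth scalar function $g$ satisfy
$$\sum_{i\ge j}\|g_i\|_{L^2}^2\le\frac{E\|\nabla^jg\|_2^2}{j!},\qquad\|g_j\|_{L^{2D}}\le(2D)^{j/2}\|g_j\|_{L^2}.$$
These follow from Parseval's identity and Gaussian hypercontractivity.

Let $\bar X_t,\bar Y_t$ be the Hermite truncations of $X_t,Y_t$ to degrees below $D$. By (19), $\bar X_t\approx X_t$ and $\bar Y_t\approx Y_t$ under the Gaussian law. Let $x_t$ be the Gaussian mean of $X_t$. For any orthogonal projection $\Pi$ of rank at most $ks$,
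$$\big\|C_3|\Pi(\bar X_t-x_t)|\big\|_{L^{2D}}\le C_3\sqrt{ks}\sum_{j\ge1}(\sqrt2D\omega)^j\le\tfrac12.$$
This inequality concerns a polynomial moment of degree at most $2D^2$, so it also holds under $\nu$.

In (A), replace each translate of $\Gamma_S$ by its Taylor polynomial of degree $D-1$ at $x_t$. By (16), each remainder, evaluated at $\bar X_t$, has $L^2$ norm at most $2^{-D}$. We obtain polynomials $Q_t^0(z)$ and $Q_t(z)$, of degree at most $D^2$, such that
$$\Gamma(\bar X_t)\approx Q_t^0,\qquad\nabla\Gamma(\bar X_t)\approx Q_t\qquad\text{under both laws.}\tag{20}$$

*Transfer to $\nu$.* A polynomial of degree at most $D^2$ has the same $L^2$ norm under both laws. We use this twice.

First, (15) and (20) give $\bar X_t+Q_t-\bar Y_t\approx0$ under the Gaussian law, and hence under $\nu$. By (20) again, $m^{-1}(\bar X_t)\approx\bar Y_t$. Since $m$ is 1-Lipschitz, $\bar X_t\approx m(\bar Y_t)$ under both laws.

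Second, the polynomial
$$\bar Y_{t+1}-\bar Y_t+h\gamma\bar Y_t+h\alpha(\bar Y_t-\bar X_t)-\sqrt{2h}\,z_t$$
is $\approx0$ under the Gaussian law by (17), and hence under $\nu$.

Together, these facts show that $\bar Y_t$ satisfies (17) up to an $L^2$ error $C\varepsilon_2$ per step. Since $\Psi$ is a contraction,
$$\|Y_T-\bar Y_T\|_{L^2}\le CT\varepsilon_2\qquad\text{under both laws.}$$

Finally, (15) gives
$$0\le\Gamma(x)+\tfrac12|x-y|^2-U(y)\le|x-m(y)|^2.$$
Combine this with (18) and (20), assuming $T\varepsilon_2\le1$. Under either law, $EU(Y_T)$ differs from the common value $E[Q_T^0+|\bar X_T-\bar Y_T|^2/2]$ by at most
$$CT\varepsilon_2\big(1+|\nabla U(0)|+\|Y_T\|_{L^2(\mathrm{Gaussian})}\big).\tag{21}$$

### D.4 Proof of Theorem 3

Replace the noise in the windows, one window at a time, by independent copies of $\nu$. Throughout this process, $\|Y_T\|_{L^2}\le T(|\nabla U(0)|+\sqrt d)$. By (21), the total error is at most $(C_1N)^{C}\varepsilon_2$, where $C$ does not depend on $C_1$.

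The errors from computing $m$ and $U$ obey the same bound, because $\Psi$ is a contraction. For $C_1$ large, we have $T\varepsilon_2\le1$, and these errors sum to at most $\varepsilon/8$.

To construct $\nu$, draw a uniform polynomial of degree less than $2D^2$ over the field with $2^b$ elements, and evaluate it at $\ell d$ distinct points. Identify the values with integers $u_j\in\{0,\dots,2^b-1\}$. They are uniform and $2D^2$-wise independent. Set
$$z_j=\Phi^{-1}\big((u_j+\xi_j)2^{-b}\big),$$
where $\Phi$ is the normal distribution function and the $\xi_j$ are independent and uniform on $[0,1]$. This law has the required moments.

Replacing each $\xi_j$ by $\frac12$ changes $z_j$ by at most $C2^{-b/2}$ in $L^2$. By contraction and (18), some $b=O(\log N)$ makes the resulting error at most $\varepsilon/8$.

There are poly many windows, and each now uses $2D^2b$ bits. Averaging $U(Y_T)$ over all $\exp(\mathrm{poly})$ choices of these bits gives $E_{p_\alpha}U$ to within $\varepsilon/2$. This computes $\log Z$.

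For the moments, use
$$\psi(\theta)=\tfrac12|\theta|^2+\log E\,e^{-W(G+\theta)}.$$
For $|\theta|\le1$, the translated model satisfies the same hypotheses with $M$ replaced by $N^{O(1)}$. Lemma 3 bounds the second and third derivatives of $\psi$. Finite differences of values computed to accuracy $N^{-O(1)}$ therefore give the mean $\nabla\psi(0)$ and the covariance $\nabla^2\psi(0)$ to within $\varepsilon$. $\square$
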